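\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{A Stein effect for unbiased Garman--Klass estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The unbiased variance estimators of Garman--Klass, of Meilijson and of Saichev--Sornette--Filimonov have efficiencies $7.4$, $7.732$ and $7.743$. Each adds up a function of the open, high, low and close prices over time windows, and so stays unbiased when volatility changes between windows. The last of them cannot be uniformly improved on one window. We show that on two or more windows it can: there is an exactly unbiased estimator with strictly smaller variance for every sequence of volatilities. The same holds for the optimal estimators built from several windows of common volatility.

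When volatility varies slowly, the dominating estimator also attains asymptotically the least variance possible for unbiased estimators of bounded relative risk. This variance is a Barankin-type bound, and is proved to exceed the Cram\'er--Rao bound. A closed-form quadratic estimator, unbiased for all volatilities, has efficiency $7.771$ on two windows of equal volatility and $7.818$ on many.

\medskip
\noindent{\bf Keywords and phrases:} Garman--Klass, Brownian motion, unbiased estimation, admissibility, Barankin bound.

\noindent{\bf MSC2020:} 62F10, 62C15, 62P05
\end{abstract}

\section{Introduction}

High and low prices matter in variance estimation because volatility does not stay constant for long. The estimator of Garman \& Klass (1980), and its improvement by Meilijson (2008), suit this situation well. Summed over time windows, they are unbiased for the total variance, whatever the volatilities of the individual windows. Since these volatilities may be unrelated, it seems that each window should be processed on its own. We show that it is always better not to do so, and determine how much can be gained.

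\medskip
\noindent{\bf The data}. In each window of unit length the log-price is a Brownian motion without drift. Following Meilijson, reflect the path if necessary so that it ends above its start, and record
\[
C=CLOSE-OPEN,\qquad \Delta=MAX-CLOSE,\qquad \delta=OPEN-MIN .
\]
This triple is sufficient, so by the Rao--Blackwell theorem nothing is lost by using it. A {\em period} consists of $k$ windows with a common volatility. The basic case is $k=1$. The data of $n$ periods are
\[
X_i=\sigma_iZ_i\in(0,\infty)^{3k},\qquad i=1,\dots,n,
\]
where the $Z_i$ are independent copies of the data $Z$ of a period of unit volatility. An estimator $\hat V$ is {\em unbiased} if its mean is $\sum\sigma_i^2$ for every {\em profile} $(\sigma_1,\dots,\sigma_n)\in(0,\infty)^n$. Its {\em efficiency}, relative to the sum of squared returns, is $2\sum\sigma_i^4/(k\Var\hat V)$.

Let $R$ be the sum of the $3k$ coordinates, which is the range when $k=1$, and call $A=X/R$ the {\em shape}. For a function $t$ of one period we write $t_i=t(X_i)$, $E_\sigma t=Et(\sigma Z)$ and $Et=E_1t$, and likewise for variances.

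\medskip
\noindent{\bf The best estimators known}. For $k=1$, Meilijson combined the four unbiased estimators
\begin{equation}\label{four}
q^{(1)}=2(\Delta^2+\delta^2),\quad q^{(2)}=C^2,\quad q^{(3)}=2C(\Delta+\delta),\quad
q^{(4)}=\frac{\Delta\delta}{2\log2-5/4}
\end{equation}
into $T_M=\alpha\cdot q$, with $\alpha=(0.273520,\,0.160358,\,0.365212,\,0.200910)$. Its variance is $v_M=0.258658$ and its efficiency is $7.7322$. He also evaluated numerically the Cram\'er--Rao bound $1/I=0.2361$ (efficiency $8.471$), where $I$ is the Fisher information for $\sigma^2$ in one window at $\sigma=1$, and checked numerically that this bound is not attained.

Saichev, Sornette \& Filimonov (2009) found the best unbiased estimator that is homogeneous of degree two. With $m_p=E[R^p\mid A]$, it is
\begin{equation}\label{T}
T=(1+v_k)R^2\,\frac{m_2}{m_4},\qquad v_k=\Var T=\frac1{E[m_2^2/m_4]}-1 .
\end{equation}
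They report $v_1=0.2583$, or efficiency $7.743$. Bollerslev, Li \& Li (2024) developed the decision theory of homogeneous estimators, and Bollerslev, Li, Li \& Li computed such estimators from several windows of common volatility. For every $k$, the Cauchy--Schwarz inequality shows that (\ref{T}) has the least variance among unbiased homogeneous estimators. Thus $\sum T_i$, with variance $v_k\sum\sigma_i^4$, is the estimator to beat.

\medskip
\noindent{\bf Quadratic estimators that mix windows}. Let $k=1$. The statistic $R-2C$ has mean zero at every volatility, so it can be multiplied by data from other windows without creating bias. Put $\mu=\sqrt{2/\pi}$ and
\begin{equation}\label{UG}
U=\frac{R-2C}{\mu},\qquad G=\frac C\mu+\frac U{8\log2-4}.
\end{equation}
The decimals in part (b) below are roundings of constants defined exactly in Section \ref{quad}.

\begin{theorem}\label{thmA}
Let $k=1$ and $n\ge2$.

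\noindent{\rm(a)} The estimator
\[
\sum_iT_M(X_i)-\frac1{128(n-1)}\sum_{i\ne j}(R_i-2C_i)R_j
\]
is unbiased, and at every profile its variance is strictly smaller than that of $\sum T_M(X_i)$.

\noindent{\rm(b)} Let $z=(0.41298,\,-0.45206,\,-0.20756,\,0.24664)$, $a=0.01353$,
\[
d_n=0.06463+\frac{0.07586}{n-1},\qquad \beta_n=\frac a{d_n}.
\]
The estimator
\begin{equation}\label{Q}
\sum_i(\alpha+\beta_nz)\cdot q(X_i)-\frac{\beta_n}{n-1}\sum_{i\ne j}U_iG_j
\end{equation}
is unbiased. When all the $\sigma_i$ equal $\sigma$, its variance is $n\sigma^4(v_M-a^2/d_n)$, the least among unbiased quadratic forms in $(X_1,\dots,X_n)$.
\end{theorem}

\begin{center}
{\bf Table 1. The estimator (\ref{Q}) under constant volatility}

\smallskip
\begin{tabular}{l|cc|cccc}\hline
 & $T_M$ & $T$ & $n=2$ & $n=5$ & $n=20$ & $n\to\infty$\\ \hline
variance per window & 0.2587 & 0.2583 & 0.2574 & 0.2565 & 0.2560 & 0.2558\\
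efficiency & 7.732 & 7.743 & 7.771 & 7.798 & 7.813 & 7.818\\ \hline
\end{tabular}
\end{center}

Part (a) gains a little at every profile. Part (b) gains more at constant profiles, but loses at very uneven ones. The main result shows that one estimator can do both, and can do so optimally.

\medskip
\noindent{\bf Uniform improvement and the sharp bound}. Call a function $t$ of one period {\em moderate} if $\sup_\sigma E_\sigma t^2/(1+\sigma^4)<\infty$, and define
\begin{equation}\label{b}
b_k=\inf\{\Var t:\ t\mbox{ is moderate and }E_\sigma t=\sigma^2\mbox{ for all }\sigma>0\}.
\end{equation}
This is the locally best variance of Barankin (1949), taken over moderate estimators. It describes what could be achieved by tuning an unbiased estimator to the true volatility.

\begin{theorem}\label{thmB}
Fix $k\ge1$.

\noindent{\rm(i)} If $n=1$, an unbiased estimator whose variance is at most $v_k\sigma^4$ for all $\sigma$ equals $T$ almost everywhere.

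\noindent{\rm(ii)} For every $n\ge2$ there is an unbiased estimator $\hat V_n$, given by {\rm(\ref{final})}, such that
\[
\Var\hat V_n<v_k\sum\sigma_i^4\qquad\mbox{at every profile.}
\]

\noindent{\rm(iii)} The same estimators satisfy $\Var\hat V_n/\sum\sigma_i^4\to b_k$ along every sequence of profiles with values in a fixed compact subset of $(0,\infty)$ and with $\sum_{i=2}^n|\sigma_i-\sigma_{i-1}|=o(n)$.

\noindent{\rm(iv)} Let $n\ge1$ and let $\hat V$ be unbiased. If its relative risk $\Var\hat V/\sum\sigma_i^4$ is bounded over all profiles, then it is at least $b_k$ at every profile.

\noindent{\rm(v)} $1/(kI)<b_k<v_k$, and $b_1<0.25584$.
\end{theorem}

So $\sum T_i$ is admissible among unbiased estimators if and only if $n=1$. For $k=1$, the efficiency of $\hat V_n$ always exceeds that of Saichev, Sornette \& Filimonov, and under slowly varying volatility it tends to the optimal value $2/b_1>7.817$. By (iv) and (v), the Cram\'er--Rao efficiency cannot even be approached by unbiased estimators of bounded relative risk, however large $n$ is. Parts (i) and (v) also show that, for any number of windows of constant volatility, no uniformly minimum variance unbiased estimator of $\sigma^2$ exists.

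The explicit gain is about one percent, and we do not evaluate $b_k$. Higher efficiencies are available to a user who assumes constant volatility over more windows, that is, a larger $k$. Theorem \ref{thmB} improves on the benchmark for whichever $k$ is assumed.

\medskip
\noindent{\bf Related ideas}. Part (ii) resembles the phenomenon of Stein (1956), which Berger (1980) showed can occur with only two scale parameters. Those results improve a vector estimate by introducing bias. Here the target is a single number and there is no bias. Part (i) is of classical type (Blyth (1951), Brown (1966)), and is proved here for completeness. Kolokolov, Ren\`o \& Zoi (2025) study minimum variance among unbiased block estimators with time-varying parameters, with emphasis on covariances between blocks. The statistic $G$ is the linear volatility estimator of Li, Wang \& Zhang (2024). The recursion in Section \ref{learn} is the Widrow--Hoff rule, analysed in the manner of Cesa-Bianchi, Long \& Warmuth (1996).

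\section{Derivation of the uniform improvement}

The letters $K$ and $c$ denote positive constants that may change from line to line.

\subsection{The joint density of $(C,\Delta,\delta)$}

Consider one window with $\sigma^2=\tau$. Let $f_\tau$ be the density of $(C,\Delta,\delta)$, let $f=f_1$, and let $\ell=\partial_\tau\log f_\tau|_{\tau=1}$, so that $I=E\ell^2$. We have $f_\tau=\partial_\Delta\partial_\delta F_\tau$, where $F_\tau(C,\Delta,\delta)$ is twice the transition density from $0$ to $C$ of Brownian motion killed outside $(-\delta,C+\Delta)$. Write $\phi_\tau$ for the $N(0,\tau)$ density. The classical formulas for killed Brownian motion (Borodin \& Salminen (2002)) read
\begin{align}
F_\tau&=2\sum_{m\ {\rm even}}\phi_\tau(mR+C)-2\sum_{m\ {\rm odd}}\phi_\tau(mR+\Delta-\delta)\nonumber\\
&=\frac4R\sum_{j\ge1}(-1)^{j+1}\sin\frac{j\pi\Delta}R\,\sin\frac{j\pi\delta}R\;e^{-j^2\pi^2\tau/(2R^2)},\label{sine}\\
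\int_0^\infty e^{-\theta^2\tau/2}F_\tau\,d\tau&=\frac{4\sinh\theta\Delta\,\sinh\theta\delta}{\theta\sinh\theta R},\label{green}
\end{align}
where $m$ runs over integers of both signs. In particular,
\begin{equation}\label{images}
f_\tau=2\sum_{m\ {\rm even}}m^2\phi_\tau''(mR+C)-2\sum_{m\ {\rm odd}}(m^2-1)\phi_\tau''(mR+\Delta-\delta).
\end{equation}

\begin{lemma}\label{dens}
{\rm(a)} $f$ is smooth and positive on $(0,\infty)^3$. The function $\tau\mapsto f_\tau(x)$ is holomorphic on ${\rm Re}\,\tau>0$, and $|f_\tau|\le K\exp\{-c(R^2+R^{-2})\}$ locally uniformly in $\tau$.

\noindent{\rm(b)} Fix $x\in(0,\infty)^3$ with $R=1$. Then $\log f(rx)\sim-(2-C)^2r^2/2$ as $r\to\infty$, and $\log f(rx)\sim-\pi^2/(2r^2)$ as $r\to0$.

\noindent{\rm(c)} $f_\tau\le f\exp\{\pi^2(1-\tau)/(2R^2)\}$ for $0<\tau\le1$, and $|\ell|\le K(R^2+R^{-2})^3$.
\end{lemma}

The proof is in the Appendix. By (a), for every $k$ the variable $R$ has moments of all positive and negative orders. Since $m_2/m_4\le1/m_2\le m_{-2}$, all positive moments of $T$ are finite.

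\subsection{The third moments of $(C,\Delta,\delta)$}

By (\ref{green}), $\Delta$ and $\delta$ may be exchanged without changing the law of the triple. The moments of orders one and two are
\[
EC=\mu,\quad E\delta=\mu/2,\quad EC^2=1,\quad E[C\delta]=E\delta^2=1/4,\quad E[\Delta\delta]=2\log2-5/4 .
\]

\begin{lemma}\label{third}
$EC^3=2\mu$, $E[C^2\delta]=\mu/3$, $E[C\delta^2]=\mu/6$, $E\delta^3=\mu/4$, and
\[
E[C\Delta\delta]=\frac{7\pi^2-66}{36}\,\mu,\qquad E[\Delta^2\delta]=\frac{11-\pi^2}{12}\,\mu .
\]
\end{lemma}

\noindent{\em Proof.} Let $\tau$ be random, exponential with mean $2$. This multiplies third moments by $E\tau^{3/2}=3/\mu$. By (\ref{green}) with $\theta=1$ and inclusion--exclusion,
\[
\frac{P(C\in dr,\ \Delta>x,\ \delta>y)}{dr}
=e^{-r-2x-2y}+(1-e^{-2x})(1-e^{-2y})\sum_{j\ge1}e^{-(2j+1)r-2j(x+y)} .
\]
Taking $x=0$ shows that $C$ and $\delta$ are now independent exponentials with rates $1$ and $2$. This gives the first four moments. Integrating the display against $r$ and against $2x$, and dividing by $3/\mu$, gives
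\[
E[C\Delta\delta]=\frac\mu{12}\Big(1+\sum_{j\ge1}\frac1{(2j+1)^2j^2(j+1)^2}\Big),\qquad
E[\Delta^2\delta]=\frac\mu{12}\Big(1+\sum_{j\ge1}\frac1{j^3(j+1)^3}\Big).
\]
By partial fractions, the two series equal $7\pi^2/3-23$ and $10-\pi^2$. \qed

For the statistics (\ref{UG}) it follows that $EU=0$, $EG=1$, $E[UG]=0$,
\[
\Var U=\pi(2\log2-1)=1.213580,\qquad
\Var G=\frac\pi2\Big(1-\frac1{16\log2-8}\Big)-1=0.062506,
\]
and
\begin{align*}
\gamma:=E[qU]&=\Big(\frac{12-\pi^2}3,\ -\frac43,\ \frac{7\pi^2-72}9,\ \frac{132-13\pi^2}{72\log2-45}\Big)\\
&=(0.710132,\ -1.333333,\ -0.323641,\ 0.753097).
\end{align*}

\subsection{Cross products of different periods}

The next lemma explains why two periods are enough.

\begin{lemma}\label{cross}
Let $t,U,G$ be any square-integrable functions of one period, homogeneous of degrees $2,1,1$, with $Et=1$ and $EU=0$. Let $(p_{ij})$ be a symmetric nonnegative matrix with zero diagonal and row sums at most $1$. Then $\sum_it_i-\lambda\sum_{i,j}p_{ij}U_iG_j$ is unbiased, and its variance is at most
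\[
\Var t\,\sum_i\sigma_i^4-\Big\{2\lambda E[tU]\,EG-\lambda^2\big(EU^2\,EG^2+(E[UG])^2\big)\Big\}\sum_{i,j}p_{ij}\sigma_i^3\sigma_j .
\]
\end{lemma}

\noindent{\em Proof.} For $i\neq j$, the product $U_iG_j$ has mean zero. Its covariance with $t_l$ is $E[tU]\,EG\,\sigma_i^3\sigma_j$ if $l=i$, and zero otherwise. If $i\ne i'$, then $E[U_iG_jU_{i'}G_{j'}]$ vanishes unless $j=i'$ and $j'=i$. Hence
\begin{align*}
E\Big(\sum_{i,j}p_{ij}U_iG_j\Big)^2
&=EU^2\sum_i\sigma_i^2\,E\Big(\sum_jp_{ij}G_j\Big)^2+(E[UG])^2\sum_{i,j}p_{ij}^2\sigma_i^2\sigma_j^2\\
&\le\big(EU^2\,EG^2+(E[UG])^2\big)\sum_{i,j}p_{ij}\sigma_i^2\sigma_j^2,
\end{align*}
by the Cauchy--Schwarz inequality. Now use $2\sigma_i^2\sigma_j^2\le\sigma_i^3\sigma_j+\sigma_i\sigma_j^3$ and the symmetry of $(p_{ij})$. \qed

\subsection{The quadratic estimators: proof of Theorem \ref{thmA}}\label{quad}

Meilijson (2008, Section 2.4) gives the covariance matrix of (\ref{four}) in closed form. Numerically,
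\[
\Sigma=\begin{pmatrix}
0.797943&-0.5&0.010674&0.580786\\
-0.5&2&0.5&-0.537074\\
0.010674&0.5&0.504753&-0.043711\\
0.580786&-0.537074&-0.043711&1.004876
\end{pmatrix}.
\]
His weights solve $\Sigma\alpha=v_M{\bf1}$, $\alpha\cdot{\bf1}=1$. Define
\[
a=\alpha\cdot\gamma,\qquad z=\Sigma^{-1}(\gamma-a{\bf1}),\qquad
d_n=\Var U\Big(1+\frac{\Var G}{n-1}\Big)-z\cdot\gamma .
\]
Then $z\cdot{\bf1}=0$ and $z\cdot\gamma=1.14895$, and $a,z,d_n$ have the values stated in the theorem.

For (a), apply Lemma \ref{cross} to the three functions $T_M$, $R-2C$, $R$, with $p_{ij}=1/(n-1)$ for $i\ne j$. The expression in braces is
\[
\frac{8a}\pi\lambda-\big[(4\log2-2)\,4\log2+(4\log2-3)^2\big]\lambda^2\ \ge\ 0.034\lambda-2.2\lambda^2,
\]
which is positive at $\lambda=1/128$.

For (b), take $\sigma=1$. Averaging over permutations of the windows and over the exchanges $\Delta_i\leftrightarrow\delta_i$ preserves unbiasedness and does not increase the variance. A quadratic form with these symmetries is $\sum\alpha'\cdot q(X_i)$ plus a linear combination of the sums over $i\ne j$ of $G_iG_j$, $U_iU_j$ and $U_iG_j$. It is unbiased exactly when $\alpha'\cdot{\bf1}=1$ and the first sum is absent. The second sum is uncorrelated with the remaining terms and is best omitted. Give the third the coefficient $-\beta/(n-1)$. Writing $U_iG_j=U_i+U_i(G_j-1)$, we find that the variance divided by $n$ is
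\[
\alpha'\cdot\Sigma\alpha'-2\beta\,\alpha'\cdot\gamma+\beta^2\Var U\Big(1+\frac{\Var G}{n-1}\Big).
\]
For fixed $\beta$, the constrained minimum is at $\alpha'=\alpha+\beta z$ and equals $v_M-2a\beta+d_n\beta^2$. This is least at $\beta=\beta_n$. \qed

The same computation, with $\beta=a/d_\infty$, shows that the moderate unbiased estimator $(\alpha+\beta z)\cdot q-\beta U$ has variance $v_M-a^2/d_\infty$ at $\sigma=1$. Therefore
\begin{equation}\label{bone}
b_1\le v_M-a^2/d_\infty<0.25584 .
\end{equation}

\subsection{Improving on the best homogeneous estimator}

\begin{lemma}\label{Ustar}
For every $k$ there is a function $U^*$, homogeneous of degree one, with $|U^*|\le KR$, $EU^*=0$ and $E[TU^*]>0$.
\end{lemma}

\noindent{\em Proof.} Let $\rho=m_2m_3/(m_1m_4)$. By Lemma \ref{dens}(a), $\rho$ is a continuous function of the shape, and the shape has a positive density. Strict log-convexity of moments gives $0<\rho<1$. Put $\bar\rho=E[R\rho]/ER$ and $U^*=R(\rho-\bar\rho)$. Then $EU^*=0$. Since $E[TR\mid A]=(1+v_k)\rho\,m_1$,
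\[
E[TU^*]=(1+v_k)E[R(\rho-\bar\rho)^2].
\]
It remains to show that $\rho$ is not constant.

Let $k=1$. At a shape $x=(C,\Delta,\delta)$, $m_p$ is proportional to $\int_0^\infty r^{p+2}f(rx)\,dr$. For $p\ge1$ we may integrate (\ref{images}) term by term. This shows that $\rho$ is a constant multiple of $\Lambda_5\Lambda_6/(\Lambda_4\Lambda_7)$, where
\[
\Lambda_s=\sum_{m\ {\rm even},\ |m|\ge2}\frac{m^2}{|m+C|^s}-\sum_{m\ {\rm odd},\ |m|\ge3}\frac{m^2-1}{|m+\Delta-\delta|^s}.
\]
For $s\ge4$ these series are continuous on the closed triangle of shapes. At $(1,0,0)$ we get $\Lambda_s=4(1+3^{-s}+5^{-s}+\cdots)$, so $\Lambda_5\Lambda_6<\Lambda_4\Lambda_7$ by log-convexity. At $(0,\frac12,\frac12)$,
\[
\tfrac12\Lambda_s=\sum_{m\ge2}(-1)^mm^{2-s}+(3^{-s}+5^{-s}+\cdots).
\]
For $s=4,5,6,7$ this equals $0.19221$, $0.10298$, $0.05441$, $0.02835$, so $\Lambda_5\Lambda_6>1.02\,\Lambda_4\Lambda_7$. Hence $\rho$ is not constant.

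Let $k\ge2$. Fix $x$ as in Lemma \ref{dens}(b) and condition on the ray $\{r(x,\varepsilon x,\dots,\varepsilon x):r>0\}$. The density of $r$ is proportional to $r^{3k-1}f(rx)f(\varepsilon rx)^{k-1}$. By Lemma \ref{dens}(a,b), the density of $y=r\sqrt\varepsilon$ is proportional to $y^{3k-1}\exp\{-\Phi_\varepsilon(y)/\varepsilon\}$, where for every $\eta>0$ and all small $\varepsilon$,
\[
|\Phi_\varepsilon-\Phi|\le\eta\,\Phi+K_\eta\varepsilon\quad\mbox{on }(0,\infty),\qquad
\Phi(y)=\frac{(2-C)^2y^2}2+\frac{(k-1)\pi^2}{2y^2}.
\]
The function $\Phi$ has a unique minimizer $y_0>0$. By Laplace's method, the $p$-th moment of $y$ tends to $y_0^p$ as $\varepsilon\to0$. The ratio $\rho$ is unchanged when $R$ is replaced by its constant multiple $y$, so $\rho\to1$. As $\rho<1$ everywhere, it is not constant. \qed

Apply Lemma \ref{cross} to $T,U^*,R$, with $p_{ij}=\frac12$ when $|i-j|=1$ and $p_{ij}=0$ otherwise, and with $\lambda=E[TU^*]\,ER/(2E[U^{*2}]\,ER^2)$. We obtain the unbiased estimator
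\[
\hat V'=\sum_{i=1}^nT_i-\frac\lambda2\sum_{i=2}^n(U_i^*R_{i-1}+U_{i-1}^*R_i)
\]
and a constant $c_0>0$, depending only on $k$, such that
\begin{equation}\label{gain}
\Var\hat V'\le v_k\sum_{i=1}^n\sigma_i^4-c_0\sum_{i=2}^n\sigma_{i-1}\sigma_i^3 .
\end{equation}

\subsection{One period: proof of Theorem \ref{thmB}(i)}

Let $T+\psi$ be unbiased with variance at most $v_k\sigma^4$ for all $\sigma$. Put $\psi_\theta=e^{-2\theta}\psi(e^\theta Z)$, $H(\theta)=E\psi_\theta^2$ and $D=T(Z)-1-v_k$. Since $E\psi_\theta=0$, the variance inequality says that
\[
H(\theta)\le-2E[D\psi_\theta].
\]
In particular $H$ is bounded. By (\ref{T}), $E[DR^2\mid A]=0$.

Let $\omega(\theta)=e^{-\varepsilon|\theta|}$ with $0<\varepsilon<1$. A shift of $\theta$ shows that $\int\omega(\theta+\log R)\psi_\theta\,d\theta$ is $R^2$ times a function of $A$. It is therefore orthogonal to $D$. Also,
\[
|\omega(\theta)-\omega(\theta+\log R)|\le\varepsilon\,\omega(\theta)\,|\log R|\,e^{|\log R|}.
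\]
All moments of $D$, $R$ and $1/R$ are finite, so Fubini's theorem and the Cauchy--Schwarz inequality give
\begin{align*}
\int\omega H&\le-2\int E\big[D\{\omega(\theta)-\omega(\theta+\log R)\}\psi_\theta\big]\,d\theta\\
&\le K\varepsilon\int\omega\sqrt H\ \le\ K\sqrt{2\varepsilon}\,\Big(\int\omega H\Big)^{1/2}.
\end{align*}
Thus $\int\omega H\le2K^2\varepsilon$. Letting $\varepsilon\to0$ gives $H=0$ almost everywhere. Since $f>0$, $\psi=0$ almost everywhere. \qed

\section{The sharp bound under slowly varying volatility}

We now build a second unbiased estimator that tunes itself to the current volatility. It can be worse than $\sum T_i$, but only by a vanishing multiple of the gain in (\ref{gain}). A convex combination of the two estimators will then have both of the required properties.

\subsection{Bounded unbiased estimators of zero}

Call $\psi$ {\em null} if $E_\sigma\psi=0$ for all $\sigma$. Let $Y$ be the value of $C+2\delta$ in the first window of the period. At unit volatility $(C,\delta)$ has density $4(C+2\delta)\phi_1(C+2\delta)$, so $Y^2$ is chi-square with three degrees of freedom. In particular $EY^{-2}=1$. Let $\mathcal N$ be the vector space of null functions that are bounded in absolute value by a multiple of $\min(1,Y^{-1/2})$.

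\begin{lemma}\label{approx}
Every moderate null function is a limit, in mean square at $\sigma=1$, of elements of $\mathcal N$.
\end{lemma}

The proof is in the Appendix. Applying the lemma to $t-T$, with $t$ as in (\ref{b}), we can fix $\chi_1,\chi_2,\ldots\in\mathcal N$ such that $\Var(T+\chi_j)\to b_k$.

\subsection{The estimator: proof of Theorem \ref{thmB}(ii)}\label{learn}

For integers $i>L\ge1$, let $s_{iL}$ be the point of $[1/L,L]$ nearest to
\[
(R_{i-1}+\cdots+R_{i-L})/(L\,ER).
\]
For $i\le L$ let $s_{iL}=1$. Put $J_1=0$ and $J_i={\bf1}\{R_{i-1}>n^{-1/4}\}$ for $i\ge2$. Define square-summable arrays
\[
\Psi_i=J_i\,\big(c_{jL}\,s_{iL}^2\,\chi_j(X_i/s_{iL})\big)_{j,L\ge1},
\]
where the constants $c_{jL}>0$ are fixed so small that $\|\Psi_i\|^2\le\min(1,1/Y_i)$ always. With $\eta=1/(2\sqrt n)$ and $w_1=0$, run the recursion
\[
e_i=T_i+\langle w_i,\Psi_i\rangle,\qquad w_{i+1}=w_i-\eta\,e_i\Psi_i,
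\]
and set $\hat V''=\sum e_i$.

The quantities $w_i$, $J_i$, $s_{iL}$ depend only on $X_1,\dots,X_{i-1}$, and the $\chi_j$ are null. So $e_i-\sigma_i^2$ is a square-integrable martingale difference sequence. Hence $\hat V''$ is unbiased, and $\Var\hat V''=\sum(Ee_i^2-\sigma_i^4)$.

For a fixed array $u$, let $e_i(u)=T_i+\langle u,\Psi_i\rangle$, which also has mean $\sigma_i^2$. Then
\begin{align*}
\|w_{i+1}-u\|^2-\|w_i-u\|^2
&=-\eta\big[e_i^2-e_i(u)^2+(e_i-e_i(u))^2\big]+\eta^2e_i^2\|\Psi_i\|^2\\
&\le-\eta\big[e_i^2-e_i(u)^2\big]+2\eta^2e_i(u)^2\|\Psi_i\|^2,
\end{align*}
because $e_i^2\le2(e_i-e_i(u))^2+2e_i(u)^2$ and $2\eta\|\Psi_i\|^2\le1$. Summing over $i$ and taking expectations,
\begin{equation}\label{regret}
\Var\hat V''\le\sum_i\Var e_i(u)+2\eta\sum_iE\big[e_i(u)^2\|\Psi_i\|^2\big]+\frac{\|u\|^2}\eta .
\end{equation}

Take $u=0$. For $i\ge2$, independence and Markov's inequality give
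\[
E\big[T_i^2\|\Psi_i\|^2\big]\le P(J_i=1)\,E[T_i^2/Y_i]\le n^{1/4}\,ER\;E[T^2/Y]\;\sigma_{i-1}\sigma_i^3 .
\]
The constant $K_0=ER\;E[T^2/Y]$ is finite by the Cauchy--Schwarz inequality. Thus, at every profile,
\begin{equation}\label{loss}
\Var\hat V''\le v_k\sum_{i=1}^n\sigma_i^4+K_0n^{-1/4}\sum_{i=2}^n\sigma_{i-1}\sigma_i^3 .
\end{equation}
The proposed estimator is
\begin{equation}\label{final}
\hat V_n=\lambda_n\hat V'+(1-\lambda_n)\hat V'',\qquad\lambda_n=\frac{2K_0}{2K_0+c_0n^{1/4}} .
\end{equation}
It is unbiased. By (\ref{gain}), (\ref{loss}) and the convexity of variance,
\[
\Var\hat V_n\le v_k\sum_{i=1}^n\sigma_i^4-\frac{c_0\lambda_n}2\sum_{i=2}^n\sigma_{i-1}\sigma_i^3 ,
\]
which proves (ii). \qed

\subsection{Optimality: proof of Theorem \ref{thmB}(iii) and (iv)}

We begin with (iv). Fix a profile. Let $t^{(i)}(x)$ be obtained from $\hat V$ by setting $X_i=x$, integrating out the other periods, and subtracting $\sum_{j\ne i}\sigma_j^2$. This function does not depend on $\sigma_i$. Letting $\sigma_i$ alone vary shows that $t^{(i)}$ is unbiased and moderate. So is $x\mapsto\sigma_i^{-2}t^{(i)}(\sigma_ix)$, whence $\Var t^{(i)}(X_i)\ge b_k\sigma_i^4$. The centered variables $t^{(i)}(X_i)-\sigma_i^2$ are the projections of $\hat V-E\hat V$ on mutually orthogonal subspaces. Bessel's inequality gives $\Var\hat V\ge b_k\sum\sigma_i^4$.

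By (ii), this lower bound applies to $\hat V_n$. Since $\lambda_n\to0$ and $\Var\hat V'=O(n)$, part (iii) will follow from
\begin{equation}\label{goal}
\limsup_{n\to\infty}\ \Var\hat V''\Big/\sum\sigma_i^4\le b_k .
\end{equation}

Suppose that all $\sigma_i$ lie in $[1/M,M]$. Given $\varepsilon>0$, choose $j$ with $\Var(T+\chi_j)<b_k+\varepsilon$, and put
\[
W(r)=\Var\big[T(Z)+r^2\chi_j(Z/r)\big].
\]
Because $\chi_j$ is bounded and $Z$ has a density, $W$ is continuous and $W(r)\le K(1+r^4)$. Hence $W(r)\le b_k+\varepsilon+K_\varepsilon(r-1)^4$ for all $r>0$.

Fix $L\ge M$. Let $u$ have entry $1/c_{jL}$ in position $(j,L)$ and zeros elsewhere. Given the past, $e_i(u)$ has mean $\sigma_i^2$. Its conditional variance is $\sigma_i^4W(s_{iL}/\sigma_i)$ if $J_i=1$, and $v_k\sigma_i^4$ otherwise. Therefore
\[
\Var e_i(u)\le(b_k+\varepsilon)\sigma_i^4+K_\varepsilon E(s_{iL}-\sigma_i)^4+v_k\sigma_i^4P(J_i=0).
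\]
For $i\ge2$, $P(J_i=0)\le P(R\le Mn^{-1/4})\to0$. Moving a number to the nearest point of $[1/L,L]$ does not increase its distance from $\sigma_i$. Splitting the average that defines $s_{iL}$ into its mean and its fluctuation, we get for $i>L$
\[
E(s_{iL}-\sigma_i)^4\le K_M\Big(L^{-2}+\sum_{l=i-L+1}^i|\sigma_l-\sigma_{l-1}|\Big),
\]
with $K_M$ independent of $L$. The last two terms of (\ref{regret}) are $O(\sqrt n)$ for this $u$. Altogether,
\[
\Var\hat V''\le(b_k+\varepsilon)\sum\sigma_i^4+K_\varepsilon K_M\,n/L^2+o(n).
\]
Letting $n\to\infty$, then $L\to\infty$, then $\varepsilon\to0$ proves (\ref{goal}). \qed

\subsection{Comparison with the Cram\'er--Rao bound: proof of Theorem \ref{thmB}(v)}

For small $\varepsilon>0$, the moderate unbiased estimator $T-\varepsilon U^*$ has variance below $v_k$ at $\sigma=1$. So $b_k<v_k$. The bound on $b_1$ is (\ref{bone}).

Let $\ell_k$ be the sum of the scores of the $k$ windows. It is square-integrable by Lemma \ref{dens}. Let $C$ refer to the first window. Differentiation under the integral sign, justified by Lemma \ref{dens}(a), gives $E[C^2\ell_k]=1$ and $E[\chi\ell_k]=0$ for $\chi\in\mathcal N$. By Lemma \ref{approx} applied to $t-C^2$, every moderate unbiased $t$ has $E[t\ell_k]=1$. Hence
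\[
\Var t=\frac1{kI}+E\Big(t-1-\frac{\ell_k}{kI}\Big)^2 .
\]

Suppose that $b_k=1/(kI)$. Then $1+\ell_k/(kI)$ is a mean-square limit of unbiased estimators. By Lemma \ref{dens}(a,c), the likelihood ratio $f_\tau/f$ is square-integrable under $f$ for $\tau<1$ close to $1$. At such $\tau$, unbiasedness passes to the limit and gives
\begin{equation}\label{linear}
\int\ell f_\tau=I(\tau-1).
\end{equation}
By Lemma \ref{dens}(a,c) again, the left side is holomorphic on ${\rm Re}\,\tau>0$. So (\ref{linear}) holds for all $\tau>0$.

Now let $Z$ be a single window. From $f_\tau(x)=\tau^{-3/2}f(x/\sqrt\tau)$ we get
\[
\frac d{d\tau}\log f(\sqrt\tau Z)=-\frac{\ell(\sqrt\tau Z)+3/2}\tau .
\]
Integrate over $[\tau,1]$ and take expectations. By (\ref{linear}), $E\log f(\sqrt\tau Z)=O(\log(1/\tau))$ as $\tau\to0$. But Lemma \ref{dens}(a) gives $E\log f(\sqrt\tau Z)\le K-c/\tau$, a contradiction. \qed

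\section{Appendix - proofs of Lemmas \ref{dens} and \ref{approx}}

\noindent{\bf Proof of Lemma \ref{dens}}. The nonzero terms of (\ref{images}) have $|m|\ge2$ and arguments of modulus at least $(|m|-1)R$. This gives smoothness, holomorphy, and the bound in (a) for $R\ge1$. For $R\le1$, the bound follows by differentiating (\ref{sine}) term by term. The term $m=-2$ of (\ref{images}) has an argument of modulus $2R-C$, and all other moduli exceed $2R$. This gives the first assertion of (b).

For the remaining assertions we use a representation with positive terms. Differentiating (\ref{green}) in $\Delta$ and $\delta$ gives
\begin{equation}\label{lap}
\int_0^\infty e^{-\theta^2\tau/2}f_\tau\,d\tau
=4\theta\,\frac{\sinh\theta(R-\Delta)\,\sinh\theta(R-\delta)+\sinh\theta\Delta\,\sinh\theta\delta}{\sinh^3\theta R}.
\end{equation}
The time $\xi$ that a three-dimensional Bessel process takes to go from $r\in[0,1)$ to $1$ satisfies $Ee^{-\theta^2\xi/2}=\sinh(r\theta)/(r\sinh\theta)$. By the strong Markov property it is stochastically at most the time $\xi_0$ for $r=0$. The latter has transform $\theta/\sinh\theta=\prod_{j\ge1}(1+\theta^2/(\pi^2j^2))^{-1}$ and density
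\begin{equation}\label{g}
g(y)=\pi^2\sum_{j\ge1}(-1)^{j+1}j^2e^{-j^2\pi^2y/2}
=\sqrt{\frac2\pi}\;y^{-5/2}\sum_{j=1,3,5,\dots}(j^2-y)e^{-j^2/(2y)}
\end{equation}
for $y>0$; see Biane, Pitman \& Yor (2001). Set $g=0$ on $(-\infty,0]$. Inverting (\ref{lap}), we obtain
\[
f_\tau(x)=\frac{4\{(R-\Delta)(R-\delta)+\Delta\delta\}}{R^5}\;h(\tau/R^2),\qquad h(y)=Eg(y-\zeta).
\]
Here the law of $\zeta\ge0$ depends only on the shape of $x$. It is a mixture of laws of sums of two independent passage times, so $\zeta$ is stochastically at most the sum of two independent copies of $\xi_0$.

The product formula shows that $\xi_0$ has an independent exponential summand of rate $\pi^2/2$. Hence $e^{\pi^2y/2}g(y)$ is nondecreasing, and so is $e^{\pi^2y/2}h(y)$. This proves the first inequality of (c). Since $g$ is positive near $0$, it also shows that $g>0$ on $(0,\infty)$. The two series in (\ref{g}) now give, for $y>0$,
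\[
g(y)\ge e^{-K(y+1/y)},\qquad|g'(y)|\le K(1+y^{-2})g(y),\qquad|g'(y)|\le Ke^{-1/(4y)} .
\]
Therefore, uniformly in the shape,
\[
h(y)\ge P(\xi_0\le y/4)^2\min_{[y/2,\,y]}g\ \ge\ e^{-K_1(y+1/y)}
\]
for some $K_1\ge1$. In particular $f>0$.

For $0<\nu<\pi^2/2$ we have $g(y)\le Ke^{-\nu y}$ and $Ee^{\nu\zeta}<\infty$, so $h(y)\le K_\nu e^{-\nu y}$. Together with the monotonicity above, this gives $\log h(y)\sim-\pi^2y/2$ as $y\to\infty$, and completes (b).

Finally, let $0<y_1\le1$ and split $Eg'(y-\zeta)$ according to whether $y-\zeta>y_1$. This gives
\[
|h'(y)|\le Ky_1^{-2}h(y)+Ke^{-1/(4y_1)} .
\]
With $1/y_1=4K_1(y+1/y)$ we get $|h'(y)|/h(y)\le K(y+1/y)^2$. Since $\ell=yh'(y)/h(y)$ at $y=R^{-2}$, (c) follows. \qed

\noindent{\bf Proof of Lemma \ref{approx}}. We truncate, smooth in the scale, and remove the resulting bias with a function of $Y$. Norms and closures refer to $L^2$ of the law of $Z$.

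Fix $\varepsilon>0$. The reciprocal of $EY^{i\theta}=2^{i\theta/2}\Gamma((3+i\theta)/2)/\Gamma(3/2)$ is entire in $\theta$, and grows at most exponentially in horizontal strips. So
\[
\kappa(y)=\frac1{2\pi}\int_{-\infty}^\infty e^{-i\theta y}\,\frac{e^{-\varepsilon\theta^2/2}}{EY^{i\theta}}\,d\theta
\]
defines a real function. Shifting the contour shows that $\kappa$ decays faster than any exponential. Comparing Fourier transforms gives
\begin{equation}\label{decon}
E\kappa(y-\log Y)=\phi_\varepsilon(y).
\end{equation}

Let $\psi$ be moderate and null. Put $\psi_M=\psi\,{\bf1}\{|\psi|\le M,\ R\le M\}$ and $B_M(y)=E\psi_M(e^yZ)$, and define
\[
\chi^M(x)=\int\psi_M(e^yx)\phi_\varepsilon(y)\,dy-\int B_M\big(y+\log Y(x)\big)\kappa(y)\,dy .
\]
By (\ref{decon}), at volatility $\sigma$ both terms have mean $\int B_M(y+\log\sigma)\phi_\varepsilon(y)\,dy$. So $\chi^M$ is null. Since $Y\le2R$, we have $|\psi_M|\le K_M\min(1,Y^{-1/2})$, and hence $|B_M(y)|\le K_M\min(1,e^{-y/2})$. It follows that $\chi^M\in\mathcal N$.

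Let $M\to\infty$. Because $\psi$ is moderate, $\|\psi(e^y\cdot)\|\le K(1+e^{2y})$. By Minkowski's inequality and dominated convergence, the first term of $\chi^M$ tends in $L^2$ to
\[
\psi^\varepsilon(x)=\int\psi(e^yx)\phi_\varepsilon(y)\,dy .
\]
Because $\psi$ is null, $B_M\to0$ pointwise, with $|B_M(y)|\le K(1+e^{2y})$. So the second term tends to zero pointwise and is dominated by $K_\varepsilon(1+Y^2)$. It therefore tends to zero in $L^2$. Thus $\psi^\varepsilon$ lies in the closure of $\mathcal N$.

As $\varepsilon\to0$, the functions $\psi^\varepsilon$ stay bounded in $L^2$. They converge to $\psi$ in $L^1$ on every compact subset of $(0,\infty)^{3k}$, since dilations act continuously on locally integrable functions and the bound $K(1+e^{2y})$ controls large $|y|$. Hence $\psi^\varepsilon\to\psi$ weakly in $L^2$. A closed subspace is weakly closed, so $\psi$ lies in the closure of $\mathcal N$. \qed

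\end{document}
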